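# Sharp Worst-Case Rates on Every Network for Distributed Multi-objective Multi-agent Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective multi-agent reinforcement learning (MOMARL), $N$ networked agents optimize several objectives using information from their $\kappa$-hop neighbors. A recent distributed algorithm has a Pareto-stationarity bound of $\mathcal O(N/T)$ plus approximation errors, whatever the network. We determine how far this bound can be improved. We consider tabular softmax policies, finite local spaces of unrestricted size, noise-free $\kappa$-hop gradients, and a discount factor $\gamma$ bounded away from zero.

On every connected network, the worst-case smoothness constant is $\Theta(p/(1-\gamma)^2)$, where $p=\max_i\frac1N\sum_j\gamma^{d(i,j)}\le1$ and $d$ is the graph distance. For every $T$, every $\kappa$, and every step size up to $(1-\gamma)^2/p$, we find the worst-case error up to a constant factor. It is given by a variational formula involving one random ball of the network. Without truncation, the best asymptotic coefficient of $1/T$ is $\Theta(p/(1-\gamma)^3)$, even when every agent has its own constant step size. On $b$-ary trees the formula has a transition at $b\gamma^2=1$, above which the error initially decays as a fractional power of $T$.

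## 1 Introduction

Teams of robots, sensors and traffic signals often pursue several objectives while interacting over a network. Such a team benefits from a convergence guarantee only if the guarantee remains informative as the team grows.

For smooth non-convex objectives, multi-gradient descent (Désidéri, 2012) reaches Pareto-stationarity at rate $\mathcal O(1/T)$ (Fliege et al., 2019), and Zhou et al. (2024) give an actor-critic version. Our source paper (Anonymous) carries this method to the networked model of Qu et al. (2020). Write $H=1/(1-\gamma)$. The source paper uses the smoothness constant $6NH^3$, following Zhang et al. (2022). Its error bound contains a term proportional to $N/T$ and a truncation term of order $H^4\gamma^{2\kappa+2}$.

Several works sharpen upper bounds of this kind. Yuan et al. (2022) use the orthogonality of score functions to obtain smoothness proportional to $H^2$. Le & Ta (2026) use a dependence graph to tighten variance and smoothness bounds, and Chakraborty et al. (2026) study policy-dependent locality. On the negative side, Zhang et al. (2026) identify obstacles to global optimality for localized policies. Carmon et al. (2020) show that $1/T$ is optimal for general smooth functions, but their hard functions are not constructed as values of networked decision processes. We know of no earlier matching bounds on the stationarity rate for a prescribed network.

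This leaves the following question: *On a given network, what is the true worst-case error of the distributed algorithm, and how much can better step sizes reduce it?* Our contributions concern the noise-free iteration, with unrestricted finite local spaces and $\gamma$ bounded away from zero.

1. We prove that the optimal smoothness constant is $\Theta(pH^2)$. Step sizes above a constant multiple of its inverse can cycle forever (Theorem 1).

2. For every common step size up to $1/(pH^2)$, we give matching upper and lower bounds for all connected networks, all $\kappa$ and all $T$ (Theorem 2). The upper bound concerns the average error over the iterates. The lower bound holds for the best iterate and for any objective weights.

3. We show that fixed agent-dependent step sizes cannot improve the asymptotic error $pH^3/T$ by more than a constant factor (Theorem 3). The example stores reward throughout the network in a twisted chain, which can unwind only through the slowest agent.

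Table 1 collects the main notation.

Table 1: Main symbols.

| Symbol | Meaning |
| --- | --- |
| $\Gamma(\theta)$ | Pareto-stationarity error |
| $\mathcal E_{\rm avg},\ \mathcal E_{\min}$ | Worst-case average and best-iterate errors |
| $B,\ B^\kappa$ | Random ball, and its part beyond $\kappa$ hops from the center |
| $p_i,\ p$ | Probability that $B$ contains agent $i$, and its maximum over $i$ |
| $\Psi(A,\delta)$ | Rate function of a random set $A$ |

## 2 PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 THE NETWORKED MODEL

**Network**: The agents are the $N\ge2$ vertices of a connected graph $\mathcal G$. Let $\mathcal N_j^\rho=\{i:d(i,j)\le\rho\}$.

**State, action and transition**: Agent $i$ has finite state and action spaces. Given the current joint state and action, agents move independently according to kernels $\mathcal P_i(s_i'\mid s_{\mathcal N_i^1},a_i)$. The initial distribution is arbitrary.

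**Reward and discount**: There are $M$ objectives, with rewards $|r_i^m(s_i,a_i)|\le1$ and discount factors $\gamma^m\le\gamma<1$.

**Softmax policy**: Agents act independently, with $\pi_{\theta_i}(a_i\mid s_i)\propto\exp(\theta_{i,s_i,a_i})$. The objectives are

$$J^m=\frac1N\sum_jJ_j^m,\qquad J_j^m(\theta)=\mathbb E_\theta\sum_{t\ge0}(\gamma^m)^t\,r_j^m(s_{j,t},a_{j,t}).$$

**Definition 1** *The Pareto-stationarity error is $\Gamma(\theta)=\min_\lambda\|\sum_m\lambda^m\nabla J^m(\theta)\|^2$, where $\lambda$ ranges over the probability simplex.*

Throughout, $\gamma\ge\gamma_0$ for a fixed $\gamma_0>0$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\gamma_0$. Unmarked norms are Euclidean.

### 2.2 THE DISTRIBUTED ITERATION

By the policy gradient theorem, the approximated policy gradient of the source paper equals

$$g_i^m(\theta)=\frac1N\sum_{j\in\mathcal N_i^\kappa}\nabla_{\theta_i}J_j^m(\theta).\tag{1}$$

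It is exact when $\kappa\ge\operatorname{diam}\mathcal G$. Without sampling and critic errors, Algorithm 3 of that paper is

$$\lambda_t=\lambda_{t-1}+\frac{\widehat\lambda_t-\lambda_{t-1}}{(t+1)^2},\qquad\theta_{i,t+1}=\theta_{i,t}+\alpha_i\sum_m\lambda_t^m g_i^m(\theta_t).\tag{2}$$

There $\alpha_i=1/(18NH^3)$, and a consensus routine computes $\widehat\lambda_t$. We allow arbitrary positive step sizes and arbitrary simplex vectors $\lambda_0,\widehat\lambda_t$ shared by the agents.

**Definition 2** *Fix $\mathcal G,\gamma,M,\kappa$ and the step sizes. Let*

$$\mathcal E_{\rm avg}(T)=\sup\frac1T\sum_{t=1}^T\Gamma(\theta_t),\qquad\mathcal E_{\min}(T)=\sup\min_{1\le t\le T}\Gamma(\theta_t),$$

*where the suprema range over instances of Section 2.1, initial parameters $\theta_1$, and runs of (2).*

The source paper bounds $\|\sum_m\widehat\lambda_t^m\nabla J^m(\theta_t)\|^2$. This is at least $\Gamma(\theta_t)$, so our lower bounds apply to it.

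### 2.3 A RANDOM BALL

Choose an agent $j$ uniformly. Independently, choose a radius $\rho$ with $\Pr(\rho=k)=(1-\gamma)\gamma^k$ for $k\ge0$. Set

$$B=\mathcal N_j^\rho,\qquad B^\kappa=\mathcal N_j^\rho\setminus\mathcal N_j^\kappa,\qquad p_i=\Pr(i\in B)=\frac1N\sum_j\gamma^{d(i,j)},\qquad p=\max_ip_i.$$

Note that $1/N\le p_i\le1$.

**Definition 3** *For a random set $A$ of agents and $\delta>0$, the rate function is*

$$\Psi(A,\delta)=\max_{x\in\mathbb R^N}\Big\{\mathbb E\min(\delta,\|x_A\|)-\|x\|^2\Big\},\tag{3}$$

*where $x_A$ is the restriction of $x$ to $A$.*

Optimizing over the length of $x$ gives

$$\Psi(A,1)=\tfrac14\Big(\max_{\|x\|=1}\mathbb E\|x_A\|\Big)^2.\tag{4}$$

## 3 HARD INSTANCES FOR THE MOMARL PROBLEM

All our hard instances have two actions per agent and $M$ copies of one objective $J$ with discount $\gamma$. Thus $\Gamma=\|\nabla J\|^2$, and the weights in (2) have no effect.

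### 3.1 PROGRAMMING THE NETWORK

Call the actions $\pm1$. Agent $i$ will have *decision states* $(c,l)$, with a type $c\le\nu$ and a copy index $l\le n_i$. Let $y_{icl}$ be half the difference of the two logits at $(c,l)$, and put

$$\mu_{ic}=\frac1{n_i}\sum_{l=1}^{n_i}\tanh y_{icl}.$$

Let $\xi_{ick}$, for $k\le h$, be independent signs with means $\mu_{ic}$. We omit $c$ when $\nu=1$.

**Lemma 1** *Fix positive integers $\nu,h,n_1,\dots,n_N$. Let $f_{j,\rho}$ be a $[-1,1]$-valued function of the signs of the agents in $\mathcal N_j^\rho$, independent of $\rho$ for all large $\rho$. Then some finite instance on $\mathcal G$ has*

$$J_j(\theta)=\gamma^{4\nu h+2}\sum_{\rho\ge0}\gamma^\rho\,\mathbb E_\xi f_{j,\rho}(\xi)\qquad\text{for every }j.$$

Appendix A.1 contains the proof. An agent can reuse a parameter only by returning to the same state, so it must forget its earlier actions. The construction lets a neighbor remember them.

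### 3.2 A LARGE REGION WITHOUT STATIONARY POINTS

We next choose how strongly each agent should influence the rewards.

**Lemma 2** *For every random set $A$ and $\delta>0$, there is $x\in\mathbb R_+^N$ such that $\sigma_A=\|x_A\|>0$ almost surely on $\{A\ne\emptyset\}$ and the following holds. Put $w_A=\delta/(\sigma_A(\delta+\sigma_A))$, with $w_\emptyset=0$. Then*

$$\mathbb E[w_A\mathbf 1_{i\in A}]\le1,\quad\text{with equality if }x_i>0.\tag{5}$$

*Moreover, $q=\|x\|^2$ satisfies $q=\mathbb E[w_A\sigma_A^2]$ and $q/4\le\Psi(A,\delta)\le2q$.*

The proof, in Appendix A.2, maximizes a logarithmic potential, in the spirit of the change of density of Lewis (1978).

**Proposition 1** *Let $A\in\{B,B^\kappa\}$ and $\delta>0$. There are an instance and a number $G\ge0$ with $G^2\asymp H^3\Psi(A,\delta)$ such that:*

*(i) the gradient (1) satisfies $\|g(\theta)\|\le G$ everywhere, and $g\equiv0$ if $A=B^\kappa$;*

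*(ii) $\Gamma(\theta)\gtrsim G^2$ whenever $\|\theta\|\le2G/(H^2\delta)$.*

Appendix A.3 contains the proof. Part (ii) applies to any algorithm that stays in this ball. Some restriction on movement is necessary, because a softmax policy sufficiently close to a deterministic one is always nearly stationary.

### 3.3 A BOTTLENECK AT THE SLOWEST AGENT

**Proposition 2** *For every $C_1>0$ there is $c=c(C_1,\gamma_0)>0$ with the following property. If $\kappa\ge\operatorname{diam}\mathcal G$ and $\alpha_i\le C_1N/H$ for all $i$, then*

$$\liminf_{T\to\infty}T\,\mathcal E_{\min}(T)\ge\frac{cH}{\min_i\alpha_i}.$$

Appendix A.4 contains the proof. The numerator has the order of the entire range of $J$, although the slowest agent may directly influence only a small fraction of the rewards. The example uses the twisted states familiar from coupled oscillators (Wiley et al., 2006).

## 4 SHARP PARETO-STATIONARY CONVERGENCE RATES

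The analysis has three steps: (i) we bound the sensitivity of the objectives through the random ball; (ii) we identify the admissible step sizes; (iii) we match the resulting upper bounds with the instances of Section 3.

**Lemma 3** *Let $\theta,v$ be parameter vectors and put $x_i=\|v_i\|$. For every instance and objective,*

$$|v^\top\nabla^2J^m(\theta)v|\le H^2\sum_ip_ix_i^2,\tag{6}$$

$$|J^m(\theta+v)-J^m(\theta)|\le4H\,\mathbb E\min\big(1,\sqrt H\|x_B\|\big),\tag{7}$$

$$\|g^m(\theta)-\nabla J^m(\theta)\|^2\le36H^3\,\Psi(B^\kappa,1).\tag{8}$$

The proof, in Appendix A.5, combines score orthogonality (Yuan et al., 2022) with the finite speed of influence (Qu et al., 2020). By (4), the right side of (8) is at most $9H^3\gamma^{2\kappa+2}$. This controls all agents together, whereas the source paper has $2H^4\gamma^{2\kappa+2}$ for each agent.

**Theorem 1** *The smallest $L$ for which every objective on $\mathcal G$ is $L$-smooth satisfies $pH^2\lesssim L\le pH^2$. Moreover, there is $C_0=C_0(\gamma_0)$ such that, if $\kappa\ge\operatorname{diam}\mathcal G$ and $\alpha_i>C_0/(p_iH^2)$ for some $i$, then on some instance (2) has a two-cycle of parameters with $\Gamma>0$.*

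Appendix A.6 contains the proof. Up to a constant factor, the next theorem therefore covers every common step size that guarantees convergence.

**Theorem 2** *Let all agents use a step size $\alpha\le1/(pH^2)$. For every connected network, $\kappa\ge1$ and $T\ge1$,*

$$\mathcal E_{\min}(T)\asymp\mathcal E_{\rm avg}(T)\asymp H^3\left[\Psi\Big(B,\frac1{\alpha H^2T}\Big)+\Psi(B^\kappa,1)\right].\tag{9}$$

*The lower bound is attained from the uniform policy $\theta_1=0$.*

Appendix A.7 contains the proof. The first term is the optimization error, and the second is the floor caused by truncation. No accuracy is required of $\widehat\lambda_t$. If estimates $\tilde g_t^m$ replace $g^m(\theta_t)$, the upper bound holds pathwise after adding $\frac6T\sum_t\max_m\|\tilde g_t^m-g^m(\theta_t)\|^2$.

By (6), agent $i$ can safely use the step size $1/(p_iH^2)$, which may be far larger than $1/(pH^2)$. This freedom does not improve the asymptotic worst case.

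**Theorem 3** *For every connected network, every $\kappa$, and all positive step sizes $\alpha_1,\dots,\alpha_N$ fixed independently of $T$ and of the instance,*

$$\liminf_{T\to\infty}T\,\mathcal E_{\min}(T)\gtrsim pH^3.$$

*Conversely, if $\kappa\ge\operatorname{diam}\mathcal G$, the common step size $1/(pH^2)$ gives $\mathcal E_{\rm avg}(T)\lesssim pH^3/T$ for all $T$.*

Appendix A.8 contains the proof.

The source paper also assumes uniformly positive state-action visitation probabilities. This cannot hold over unbounded softmax parameters, and we do not use it. For fixed $T$, adding a small uniform component to the initial distribution makes all visitation probabilities positive. By continuity, it changes our lower bounds arbitrarily little.

## 5 EXAMPLES

**The original step size.** We always have $\Psi(B,\delta)\le\delta$. Taking $x=\delta\mathbf 1$ shows that $\Psi(B,\delta)\ge\delta/2$ for $\delta\le1/(2N)$. Hence, without truncation, the step size $1/(18NH^3)$ has worst-case error $\asymp NH^4/T$ once $T\ge36N^2H$.

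The factor $N$ in the source paper is thus tight for its step size. The factor $H^3$ in its displayed theorem should read $H^4$, which is also what its proof yields. The optimal step size gains a factor of order $NH/p$. On a cycle with $N\ge H$ we have $p\asymp H/N$, so the gain is of order $N^2$.

**Trees.** On trees, formula (9) has several regimes.

**Corollary 1** *Let $\mathcal G$ be the complete $b$-ary tree of depth $D$, with $b\gamma>1$ and $b\gamma^2\ne1$. Put $a=\log_b(1/\gamma)$ and $\alpha=1/(pH^2)$. Up to constants depending on $b$ and $\gamma$, the two terms of (9) are as follows.*

| Term | $b\gamma^2<1$ | $b\gamma^2>1$ |
| --- | --- | --- |
| Optimization, $T\le N^{1-a}$ | $1/N$ | $N^{-2a}\,T^{-(1-2a)/(1-a)}$ |
| Optimization, $T\ge N^{1-a}$ | $N^{-a}/T$ | $N^{-a}/T$ |
| Truncation, $\kappa<D$ | $(b\gamma^2)^\kappa/N$ | $N^{-2a}$ |

Appendix A.9 contains the proof. The threshold has the same form as that of Kesten & Stigum (1966). Below it, the floor decays geometrically in $\kappa$. Above it, for every $\kappa<D$, the worst-case error after any number of iterations has the same order as at initialization.

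## 6 CONCLUSIONS

One random ball determines, up to constants, the smoothness, the truncation floor and the worst-case convergence curve of the noise-free iteration. Fixed agent-dependent step sizes do not improve the order of its asymptotic coefficient. The general lower bounds use large local state spaces, as the size-independent guarantee of the source paper permits. We do not determine the rate under a fixed bound on local state size, or the optimal dependence on sampling noise.

## REFERENCES

- Anonymous. Distributed algorithm for multi-objective multi-agent reinforcement learning. Manuscript.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
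- J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 2019.
- J. J. Karaganis. On the cube of a graph. *Canad. Math. Bull.*, 1968.
- H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- B. G. Le, V. C. Ta. Explicit credit assignment through local rewards and dependence graphs in multi-agent reinforcement learning. arXiv:2601.21523, 2026.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- G. Qu, A. Wierman, N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. *L4DC*, 2020.
- M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 1960.
- D. Wiley, S. Strogatz, M. Girvan. The size of the sync basin. *Chaos*, 2006.
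- R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.
- R. Zhang, J. Mei, B. Dai, D. Schuurmans, N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. *NeurIPS*, 2022.
- Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.
- T. Zhou et al. Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning. *ICML*, 2024.

## A APPENDIX

In the instances of Lemma 1, $J$ depends only on the half-differences $y$. We have $\|y\|\le\|\theta\|/\sqrt2$ and $\|\nabla_\theta J\|=\|\nabla_yJ\|/\sqrt2$. An exact gradient step reads $y_i\leftarrow y_i+\frac{\alpha_i}2\nabla_{y_i}J$. Also, $\gamma^H$ increases with $\gamma$, so $\gamma^{4\lceil H\rceil+2}\gtrsim1$.

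### A.1 PROOF OF LEMMA 1

**Proof.** Two-color a spanning tree. Assign each agent a *keeper*, which is a tree neighbor of the other color. Every non-decision state holds a clock and a table of known signs. Actions in non-decision states have no effect.

At times $0,2,\dots,2\nu h-2$, each agent of the first color is in a decision state. Each type occurs $h$ times, and the copy index is drawn uniformly afresh at each visit. The resulting actions are independent signs with the required means.

After each decision, the agent enters a non-decision state that displays the sign, restoring its clock from its keeper. The keeper records the sign in the next step. At time $2\nu h+1$, the agent has copied all its signs back from its keeper.

Starting at that time, the two colors exchange roles, and agents of the first color retain their own signs. At time $t_0=4\nu h+2$, every agent holds its own signs.

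From then on, each agent merges its neighbors' tables into its own at every step. At time $t_0+\rho$, agent $j$ knows the signs of $\mathcal N_j^\rho$ and receives $f_{j,\rho}$. All earlier rewards are zero. The clocks stop once the functions $f_{j,\rho}$ no longer change, so the state spaces are finite. $\square$

### A.2 PROOF OF LEMMA 2

**Proof.** Over $z\in\mathbb R_+^N$, maximize

$$\delta\,\mathbb E\log\Big(1+\delta^{-1}\sqrt{\textstyle\sum_{i\in A}z_i}\Big)-\frac12\sum_iz_i.$$

This function is continuous and tends to $-\infty$ at infinity, so a maximizer exists. Put $x_i=\sqrt{z_i}$.

Suppose a nonempty value of $A$ with positive probability had $\sigma_A=0$. Adding $\epsilon$ to one of its coordinates would gain order $\sqrt\epsilon$ and lose $\epsilon/2$, a contradiction. The function is therefore differentiable at $z$, and its first-order conditions are (5). Multiplying them by $x_i^2$ and summing gives $q=\mathbb E[w_A\sigma_A^2]$.

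For any $u\in\mathbb R^N$,

$$\min(\delta,\|u_A\|)\le2w_A\sigma_A^2+w_A\|u_A\|^2.$$

Indeed, if $\sigma_A\ge\delta$, the first term on the right is at least $\delta$. If $0<\sigma_A<\delta$, the right side is at least $\sigma_A+\|u_A\|^2/(2\sigma_A)\ge\|u_A\|$. Taking expectations and using (5) gives $\Psi(A,\delta)\le2q$.

Finally, $w_A\sigma_A^2\le\min(\delta,\sigma_A)\le2\min(\delta,\sigma_A/2)$. Testing (3) with $x/2$ gives $\Psi(A,\delta)\ge q/2-q/4$. $\square$

### A.3 PROOF OF PROPOSITION 1

**Proof.** Take $x,w_A,q$ from Lemma 2. If $q=0$, zero rewards suffice. Otherwise put

$$h=\lceil H\rceil\in[2,2H],\qquad n_i=\max\big(1,\lceil x_i^2/\delta^2\rceil\big),\qquad a_{A,i}=\frac{w_Ax_i\sqrt{n_i}}{4\sqrt h}.$$

Apply Lemma 1 with $\nu=1$ and

$$f_{j,\rho}=\sin X_A,\qquad X_A=\sum_{i\in A}a_{A,i}\sum_{k=1}^h\xi_{ik},$$

where $A$ is the set determined by $(j,\rho)$. Then $J=\gamma^{4h+2}HF$, with $F(y)=\mathbb E\sin X_A$. Since $n_i\le1+\sigma_A^2/\delta^2$ for $i\in A$,

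$$h\sum_{i\in A}a_{A,i}^2\le\frac{\delta^2+\sigma_A^2}{16(\delta+\sigma_A)^2}\le\frac1{16}.\tag{10}$$

Let $X_A^{(i)}=X_A-a_{A,i}\xi_{i1}$. The addition formula for the sine, applied to each of the $h$ signs of agent $i$, gives

$$\frac{\partial F}{\partial y_{il}}=\frac h{n_i}\operatorname{sech}^2(y_{il})\;\mathbb E\big[\mathbf 1_{i\in A}\sin(a_{A,i})\cos X_A^{(i)}\big].\tag{11}$$

*Part (i).* Put $v_{il}=x_i/\sqrt{n_i}$, so that $\|v\|^2=q$. The truncated gradient is obtained by inserting $\mathbf 1_{d(i,j)\le\kappa}$ into the expectation in (11). By (5), the resulting expression has absolute value at most $\sqrt h\,v_{il}/4$. Hence

$$\|g\|\le\frac{H\sqrt{hq}}{4\sqrt2}\le G:=\tfrac14H^{3/2}\sqrt q.$$

Lemma 2 gives $G^2\asymp H^3\Psi(A,\delta)$. If $A=B^\kappa$, the product of the two indicators is zero, so $g\equiv0$.

*Part (ii).* Summing over the agents with $x_i>0$, we obtain

$$\langle\nabla F,v\rangle=\frac{\sqrt h}4\sum_{i,l}\frac{x_i^2}{n_i}\,\mathbb E\Big[w_A\mathbf 1_{i\in A}\,\frac{\sin a_{A,i}}{a_{A,i}}\operatorname{sech}^2(y_{il})\cos X_A^{(i)}\Big].\tag{12}$$

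For $u_1,u_2\in[0,1]$ and $u_3\le1$, we have $u_1u_2u_3\ge1-\sum_k(1-u_k)$. By (10), $a_{A,i}\le1/4$. The product of the last three factors in (12) is therefore at least

$$1-\tfrac1{96}-y_{il}^2-|X_A^{(i)}|.$$

Using (10) and $|\mu_k|\le\|y_k\|/\sqrt{n_k}$, we get

$$\mathbb E_\xi|X_A^{(i)}|\le\frac14+b_A,\qquad b_A=\frac{\sqrt h}4\,w_A\sum_{k\in A}x_k\|y_k\|.$$

By (5), $\mathbb E\,b_A\le\sqrt{hq}\,\|y\|/4$. Also, $x_i^2/n_i\le\delta^2$ and $w_A\sigma_A^2\le\delta$. Substituting these bounds into (12) yields

$$\langle\nabla F,v\rangle\ge\frac{\sqrt h}4\Big(\frac{71}{96}q-\delta^2\|y\|^2-\frac\delta4\sqrt{hq}\,\|y\|\Big).$$

If $\|\theta\|\le2G/(H^2\delta)$, then $\|y\|\le\sqrt{q/h}/(2\delta)$, and each subtracted term is at most $q/8$. Thus $\|\nabla F\|\ge\sqrt{hq}/10$, which gives $\|\nabla_\theta J\|\gtrsim G$. $\square$

### A.4 PROOF OF PROPOSITION 2

**Proof.** We use the theorem of Sekanina (1960) and Karaganis (1968): the vertices of a connected graph can be listed, starting from any prescribed vertex, so that consecutive vertices are at distance at most three. Number the agents in this way, starting from one with the smallest step size.

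*Step 1: the instance.* Take $\nu=2$, $h=4$, $n_1=n$, and $n_k=1$ for $k\ge2$. Put $\zeta_k=2(\mu_{k1},\mu_{k2})$ and $\zeta_{N+1}=(1,0)$. For a large absolute constant $\Lambda$, define

$$U=\sum_{k=1}^N\Big[\Lambda(\|\zeta_k\|^2-1)^2-\langle\zeta_k,\zeta_{k+1}\rangle\Big].$$

The $k$-th term is a polynomial of degree four in the means. Replacing each power of a mean by a product of distinct signs gives a bounded unbiased estimator of it. Pay a small negative multiple of this estimator to agent $k$ for $\rho\ge3$, and zero otherwise. Lemma 1 then realizes

$$J=-c_1\frac HN\,U$$

for any sufficiently small constant $c_1>0$.

We initialize all $n$ copies of each parameter of agent 1 equally. By symmetry, they remain equal.

*Step 2: twisted equilibria.* Give $\zeta_k$ polar coordinates $(R_k,\varphi_k)$, with real-valued angles and $(R_{N+1},\varphi_{N+1})=(1,0)$. Put $\psi_k=\varphi_k-\varphi_{k+1}$. Then

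$$U=\sum_k\big[\Lambda(R_k^2-1)^2-R_kR_{k+1}\cos\psi_k\big].$$

Consider the box $|R_k-1|\le1/10$, $|\psi_k|\le1$. On it, the diagonal Hessian entries are at least $5\Lambda$ for the radii and at least $0.4$ for the $\psi_k$. The $\psi$-block is diagonal, and each row has a bounded number of other nonzero entries, all bounded. So the Hessian is positive definite when $\Lambda$ is large.

Fix the position $\omega=(R_1,\varphi_1)$ of agent 1 in the rectangle $\mathcal R=[0.9,1.1]\times[N/8,N/2]$. Minimize $U$ over the corresponding slice of the box, on which $\sum_k\psi_k=\varphi_1$. We claim that the unique minimizer is interior to the slice.

On a radial face, $\partial U/\partial R_k$ has the sign of $R_k-1$, so the free radii are interior. For the angles there is a multiplier $\vartheta$ such that

$$R_kR_{k+1}\sin\psi_k\le\vartheta\ \text{ if }\psi_k>-1,\qquad R_kR_{k+1}\sin\psi_k\ge\vartheta\ \text{ if }\psi_k<1.$$

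Some $\psi_k$ is at least $1/8$, and some $\psi_k$ is at most $1/2$. Therefore

$$\tfrac1{10}<0.81\sin\tfrac18\le\vartheta\le1.21\sin\tfrac12<0.81\sin1.$$

This excludes $\psi_k=\pm1$ and proves the claim.

The minimizer thus gives a nondegenerate local minimum $y^*(\omega)$ of $U$ in the variables of agents $2,\dots,N$. By the implicit function theorem, $y^*$ is Lipschitz on $\mathcal R$. At this minimum, holding the other agents fixed,

$$\frac{\partial U}{\partial\varphi_1}=R_1R_2\sin\psi_1=\vartheta>\frac1{10}.\tag{13}$$

*Step 3: agent 1 moves slowly.* Start agent 1 at $\omega=(1,N/4)$ and the others at $y^*(\omega)$. Put $\epsilon=2c_1\alpha_1H/(Nn)$. While $\omega\in\mathcal R$, one iteration changes $\zeta_1$ by

$$-\epsilon\,Q\,\nabla_{\zeta_1}U+\mathcal O(\epsilon^2),\qquad Q=\operatorname{diag}\big((1-\zeta_{1c}^2/4)^2\big)_{c=1,2},\qquad0.48I\preceq Q\preceq I.$$

Here $\nabla_{\zeta_1}U=4\Lambda(R_1^2-1)\zeta_1-\zeta_2$, and $\zeta_2$ is bounded. For large $\Lambda$ and small $\epsilon$, the step moves $R_1$ toward $1$ whenever $|R_1-1|\ge1/20$. Hence $R_1$ stays in $[0.9,1.1]$.

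Each step moves $\omega$ by at most $C_2\epsilon$, where $C_2$ is absolute. Choose

$$n=\big\lceil16C_2c_1\alpha_1HT/N^2\big\rceil.$$

Then $C_2\epsilon T\le N/8$, so $\epsilon\to0$ as $T\to\infty$. For large $T$, we therefore have $\omega_t\in\mathcal R$ for all $t\le T$.

*Step 4: the other agents track the equilibrium.* For $k\ge2$, the update is

$$y_k\leftarrow y_k-\beta_k\nabla_{y_k}U,\qquad\beta_k=\frac{c_1\alpha_kH}{2N}\le\frac{c_1C_1}2.$$

The Hessian of $U$ in these variables is block tridiagonal, with norm bounded by an absolute constant. Choose $c_1$ so that $\max_k\beta_k$ times this bound is at most one.

At $y^*(\omega)$, the Jacobian of the update is self-adjoint for the norm $(\sum_k\|y_k\|^2/\beta_k)^{1/2}$, and its eigenvalues lie in $[0,1)$. By compactness of $\mathcal R$, there is $\eta>0$ such that the update contracts the $\eta$-ball about $y^*(\omega)$ by a factor $1-\eta$, for every $\omega\in\mathcal R$.

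Let $e_t$ be the distance from $y^*(\omega_t)$ in this norm. Then $e_1=0$, and while $e_t\le\eta$,

$$e_{t+1}\le(1-\eta)e_t+C_3\epsilon.$$

The numbers $\eta$ and $C_3$ may depend on $N$, $\gamma$ and the step sizes, but not on $n$ or $T$. For large $T$, induction gives $e_t\le C_3\epsilon/\eta$ for all $t\le T$, and this bound tends to zero.

By (13), $\|\nabla_{\zeta_1}U\|\ge1/20$ throughout the run when $T$ is large. Consequently, for all $t\le T$,

$$\Gamma(\theta_t)\ge\frac2n\Big(\frac{c_1H}N\Big)^2\,\nabla_{\zeta_1}U^\top Q\,\nabla_{\zeta_1}U\ge\frac{cH}{\alpha_1T},$$

where the middle expression is the squared gradient norm of agent 1. $\square$

### A.5 PROOF OF LEMMA 3

**Proof.** Fix an objective, an agent $j$ and a time $t$, and let $r_{j,t}$ be the corresponding reward. Each transition reads only neighboring states. By backward induction, the law of $r_{j,t}$ depends only on the policies used in decisions $(i,u)$ with $u+d(i,j)\le t$. To differentiate $\mathbb E\,r_{j,t}$ in direction $v$, we may therefore perturb only those decisions.

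The first derivative of the log-likelihood is then $Z=\sum_{(i,u)}Z_{iu}$, where

$$Z_{iu}=v_{i,s_{i,u},a_{i,u}}-\sum_a\pi_{\theta_i}(a\mid s_{i,u})\,v_{i,s_{i,u},a}.$$

Ordered by time and then by agent, these are martingale differences. The conditional variance $V_{iu}$ is at most one quarter of the squared range, so $V_{iu}\le x_i^2/2$. The second derivative of the log-likelihood is $-\sum V_{iu}$. Put $W_{jt}=\sum_{\rho=0}^t\|x_{\mathcal N_j^\rho}\|^2$. Then $\mathbb EZ^2=\mathbb E\sum V_{iu}\le W_{jt}/2$, and so

$$|\partial_v\mathbb E\,r_{j,t}|\le\sqrt{W_{jt}},\qquad|\partial_v^2\mathbb E\,r_{j,t}|\le W_{jt}.\tag{14}$$

These bounds are uniform in $\theta$, which justifies differentiating the discounted series termwise. Since

$$\frac1N\sum_{j,t}\gamma^tW_{jt}=H^2\,\mathbb E\|x_B\|^2=H^2\sum_ip_ix_i^2,$$

inequality (6) follows.

Let $h=\lceil H\rceil$. Let $X(\rho)\ge0$ be nondecreasing, with $X(\rho)=0$ for $\rho<0$. Then $\sum_{\rho\le t}X(\rho)\le\sum_{k\ge0}hX(t-kh)$. For nondecreasing subadditive $\phi$ with $\phi(0)=0$, this gives

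$$\sum_t\gamma^t\phi\Big(\sum_{\rho\le t}X(\rho)\Big)\le\frac1{1-\gamma^h}\sum_\rho\gamma^\rho\phi\big(hX(\rho)\big)\le2\sum_\rho\gamma^\rho\phi\big(2HX(\rho)\big).\tag{15}$$

Integrating (14) from $\theta$ to $\theta+v$ shows that $\mathbb E\,r_{j,t}$ changes by at most $\min(2,\sqrt{W_{jt}})$. Applying (15) with $\phi(u)=\min(2,\sqrt u)$ and averaging over $j$ proves (7).

Finally, let $v^{(j)}$ be $v$ with the blocks in $\mathcal N_j^\kappa$ set to zero. By (1), (14), and (15) with $\phi(u)=\sqrt u$,

$$\langle\nabla J^m-g^m,v\rangle=\frac1N\sum_j\partial_{v^{(j)}}J_j^m\le3H^{3/2}\,\mathbb E\|x_{B^\kappa}\|.$$

Maximizing over unit vectors $v$ and using (4) proves (8). $\square$

### A.6 PROOF OF THEOREM 1

**Proof.** The upper bound follows from (6). For the lower bound, fix $i$ and put $h=\lceil H\rceil$ and $a=h^{-1/2}$. Apply Lemma 1 with one decision state per agent and

$$f_{j,\rho}=\mathbf 1_{i\in\mathcal N_j^\rho}\cos\Big(a\sum_{k=1}^h\xi_{ik}\Big).$$

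With $y=y_{i1}$, the objective is

$$J(y)=\gamma^{4h+2}Hp_i\,\operatorname{Re}\big(\cos a+\sqrt{-1}\,\sin a\,\tanh y\big)^h.$$

It is even and has a bounded derivative. Since $h\ge2$ and $\cos^h a\ge1/2$,

$$-J''(0)=\gamma^{4h+2}Hp_i\,h(h-1)\sin^2a\,\cos^{h-2}a\gtrsim p_iH^2.$$

Choosing $i$ with $p_i=p$ gives the lower bound on $L$.

Now suppose $\alpha_i|J''(0)|>4$. The function $2y+\frac{\alpha_i}2J'(y)$ is negative for small $y>0$ and positive for large $y$. Let $y^*>0$ be a zero. The iteration exchanges $y^*$ and $-y^*$, and $J'(\pm y^*)\ne0$. $\square$

### A.7 PROOF OF THEOREM 2

**Proof.** Put $\tau=\alpha T$, $\delta=1/(H^2\tau)$ and $\Psi=\Psi(B,\delta)$. Clearly $\mathcal E_{\min}\le\mathcal E_{\rm avg}$.

*Lower bound.* Start at $\theta_1=0$. In Proposition 1 with $A=B$, every iterate satisfies $\|\theta_t\|\le\tau G=G/(H^2\delta)$. Hence $\mathcal E_{\min}\gtrsim H^3\Psi$.

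In Proposition 1 with $A=B^\kappa$ and $1$ in place of $\delta$, the iteration never moves. Hence $\mathcal E_{\min}\gtrsim H^3\Psi(B^\kappa,1)$. The larger of these two bounds is at least half their sum.

*Upper bound.* For $u\ge0$, we have $\min(1,u)\le(64/\delta)\min(\delta,\delta u/64)$. Use this in (7), and test (3) with the vector $\delta\sqrt H\,x/64$. The result is

$$|J^m(\theta+v)-J^m(\theta)|\le256\,\tau H^3\Psi+\frac{\|v\|^2}{16\tau}.\tag{16}$$

Let $d_t=\sum_m\lambda_t^m\nabla J^m(\theta_t)$, and write the update as $\theta_{t+1}=\theta_t+\alpha(d_t+e_t)$. Put

$$\bar D=\frac1T\sum_t\|d_t\|^2,\qquad\bar E=\frac1T\sum_t\|e_t\|^2.$$

By Cauchy–Schwarz, $\|\theta_t-\theta_1\|^2\le2\tau^2(\bar D+\bar E)$ for all $t\le T+1$.

Let $\Delta_t=(J^m(\theta_t)-J^m(\theta_1))_m$. Since $\alpha\le1/(pH^2)$, inequality (6) gives

$$\lambda_t^\top(\Delta_{t+1}-\Delta_t)\ge\alpha\langle d_t,d_t+e_t\rangle-\frac\alpha2\|d_t+e_t\|^2=\frac\alpha2\big(\|d_t\|^2-\|e_t\|^2\big).$$

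We sum by parts, as in Zhou et al. (2024) and the source paper. Since $\sum_{t\ge2}\|\lambda_t-\lambda_{t-1}\|_1\le2\sum_{t\ge2}(t+1)^{-2}<1$, inequality (16) yields

$$\frac\tau2(\bar D-\bar E)\le2\max_{t\le T+1}\|\Delta_t\|_\infty\le512\,\tau H^3\Psi+\frac\tau4(\bar D+\bar E).$$

Thus $\bar D\le2048H^3\Psi+3\bar E$. Now $\Gamma(\theta_t)\le\|d_t\|^2$, and (8) gives $\bar E\le36H^3\Psi(B^\kappa,1)$. This proves (9).

For estimated gradients, the same argument applies with

$$\|e_t\|^2\le72H^3\Psi(B^\kappa,1)+2\max_m\|\tilde g_t^m-g^m(\theta_t)\|^2.\qquad\square$$

### A.8 PROOF OF THEOREM 3

**Proof.** If $\kappa<\operatorname{diam}\mathcal G$, then $\Psi(B^\kappa,1)>0$. Proposition 1 gives a fixed point with $\Gamma>0$ for any step sizes, so $T\mathcal E_{\min}(T)\to\infty$.

Now let $\kappa\ge\operatorname{diam}\mathcal G$. If $\alpha_i>C_0/(p_iH^2)$ for some $i$, the two-cycle of Theorem 1 gives the same conclusion. Otherwise $\alpha_i\le C_0N/H$ for every $i$, and $\min_i\alpha_i\le C_0/(pH^2)$. Proposition 2 then gives the lower bound.

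The converse follows from Theorem 2, because $B^\kappa$ is empty and $\Psi(B,p/T)\le p/T$. $\square$

### A.9 PROOF OF COROLLARY 1

**Proof.** Constants here depend on $b$ and $\gamma$. We have $N\asymp b^D$ and $|\mathcal N_i^\rho|\le3b^\rho$. Thus $p_i\lesssim\sum_\rho\gamma^\rho\min(1,b^\rho/N)\asymp N^{-a}$. The root has $p_i\ge\gamma^D$, so $p\asymp N^{-a}$. Put $\delta=p/T$.

By Cauchy–Schwarz, $\frac1N\sum_j\|x_{\mathcal N_j^\rho}\|\le\|x\|\min(1,\sqrt{3b^\rho/N})$. For any $\ell\ge0$, including $\ell=\infty$, it follows that

$$\Psi(B,\delta)\lesssim\delta\gamma^\ell+\frac1N\Big(\sum_{\rho<\ell}(\gamma\sqrt b)^\rho\Big)^2,\qquad\Psi(B^\kappa,1)\lesssim\Big(\sum_{\rho>\kappa}\gamma^\rho\min\big(1,\sqrt{b^\rho/N}\big)\Big)^2.\tag{17}$$

For $0\le\ell\le D$, let $x$ equal $u=\min(\delta,\gamma^\ell b^{\ell-D}/4)$ on the $b^{D-\ell}$ vertices at height $\ell$, and zero elsewhere. With probability at least $\gamma^\ell/2$, the center $j$ is a leaf and $\rho\ge\ell$. In that case $B$ contains one of these vertices. Therefore

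$$\Psi(B,\delta)\ge\frac{\gamma^\ell u}2-b^{D-\ell}u^2\gtrsim\gamma^\ell\min\Big(\delta,\frac{(b\gamma)^\ell}N\Big).\tag{18}$$

This holds for every $\delta>0$, and it also holds for $B^\kappa$ when $\ell>\kappa$. The entries of the table now follow.

- If $T\ge N^{1-a}$, use (18) with $\ell=0$, together with $\Psi(B,\delta)\le\delta$.
- If $T\le N^{1-a}$ and $b\gamma^2<1$, use (18) with $\ell=0$ and (17) with $\ell=\infty$.
- If $T\le N^{1-a}$ and $b\gamma^2>1$, choose $0\le\ell\le D$ with $(b\gamma)^\ell\asymp N^{1-a}/T$. Both bounds are then of order $\delta\gamma^\ell\asymp N^{-2a}T^{-(1-2a)/(1-a)}$.
- For the truncation term, use (18) with $\delta=1$. Take $\ell=\kappa+1$ if $b\gamma^2<1$, and $\ell=D$ if $b\gamma^2>1$. In each case the result matches the second bound in (17). $\square$
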